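\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\Rm}{\mathbb{R}_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm{1}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\mw}{\mathrm{mw}}

\title{Joint CSR expansion of commuting max-plus matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

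\begin{document}
\maketitle

\begin{abstract}
Max-plus algebra is the semiring on $\mathbb{R}\cup\{-\infty\}$ whose operations are $\max$ and $+$. The CSR expansion writes the powers of an $n$-by-$n$ max-plus matrix, from an exponent of order $n^{2}$ on, as a sum of at most $n$ periodic terms with individual growth rates. We prove that any $d$ pairwise commuting matrices have one joint CSR expansion. It has at most $n$ terms, its permutation matrices have total order at most $n$, and it represents every product in which each matrix occurs at least $6n^{2}$ times. These bounds depend neither on $d$ nor on the entries, and the expansion is computed in $O(dn^{3})$ arithmetic operations. The growth rates satisfy an analogue of Frobenius' theorem: if $f$ is a nonzero max-plus polynomial of degree at most two in each variable, then its value at the rates of any term is a characteristic root of its value at the matrices. For arbitrary matrices, an expansion of this size represents all products containing each matrix sufficiently often if and only if such products are independent of the order of their factors.
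\end{abstract}

{\it Keywords}: max-plus algebra, CSR expansion, commuting matrices, algebraic eigenvalue, inhomogeneous product, weighted automaton

{\it 2020MSC}: 15A80, 15A27, 93C65

\section{Introduction}

Max-plus algebra is the set $\Rm=\mathbb{R}\cup\{\eps\}$, $\eps:=-\infty$, with the operations
\[
a\oplus b=\max(a,b),\qquad a\otimes b=a+b.
\]
Sums and products of matrices are formed from these operations by the usual rules. A max-plus matrix is the same object as a weighted digraph, and its powers record the heaviest paths of each length. This makes max-plus algebra a standard tool for scheduling and discrete event systems~\cite{BCOQ,Butkovic}.

The system $\bm{x}(t)=A\otimes\bm{x}(t-1)$ with $A\in\Rm^{n\times n}$ is governed by the powers $A^{\otimes t}$. For irreducible $A$ they are eventually periodic up to linear growth~\cite{CDQV}, but the time until this happens cannot be bounded in terms of $n$. Nachtigall~\cite{Nachtigall} removed the dependence on the entries by allowing several periodic terms. Sergeev and Schneider~\cite{SS} gave his result the form
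\begin{equation}\label{eq:single}
A^{\otimes t}=\bigoplus_{k=1}^{r}\lambda_k^{\otimes t}\otimes C_k\otimes S_k^{\otimes t}\otimes R_k,\qquad t\ge 3n^2,
\end{equation}
called the CSR expansion. Here $r\le n$, and the $S_k$ can be taken to be permutation matrices. Nishida~\cite{Nishida} showed that the growth rates $\lambda_k$ can be chosen among the roots of the characteristic polynomial of $A$, and used this to compute an expansion in $O(n^3)$ operations, and faster for sparse matrices. Thus \eqref{eq:single} does for max-plus matrices what diagonalization does for ordinary ones.

In conventional algebra, commuting matrices $A_1,\dots,A_d$ can be triangularized simultaneously. By Frobenius' theorem~\cite{Frobenius}, their eigenvalues can be arranged in $n$ vectors $\al_k$ so that any polynomial $f(A_1,\dots,A_d)$ has the eigenvalues $f(\al_k)$. Katz, Schneider and Sergeev~\cite{KSS} developed max-plus analogues starting from a common eigenvector. Their results concern eigenvalues in the usual sense, of which an irreducible matrix has only one, so they do not account for the lower terms in \eqref{eq:single}. Groups of max-plus matrices are known to have faithful monomial representations~\cite{Shitov,IJK}. CSR formulas for products of different matrices were obtained by Kennedy-Cochran-Patrick and Sergeev~\cite{KCPS} under assumptions that include a common critical graph. Commuting matrices need not have even one common critical node (Example~\ref{ex:three}).

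In this paper we extend the CSR expansion to all commuting families. For pairwise commuting $A_1,\dots,A_d\in\Rm^{n\times n}$, we prove that
\begin{equation}\label{eq:joint}
A_1^{\otimes t_1}\otimes\dots\otimes A_d^{\otimes t_d}
=\bigoplus_{k=1}^{r}(\al_k\cdot\bm t)\otimes C_k\otimes
S_{k,1}^{\otimes t_1}\otimes\dots\otimes S_{k,d}^{\otimes t_d}\otimes R_k
\end{equation}
whenever $t_1,\dots,t_d\ge 6n^2$ (Theorem~\ref{thm:main}). Here $\al_k\in\mathbb{R}^d$, the dot is the ordinary inner product, and $S_{k,1},\dots,S_{k,d}$ are commuting permutation matrices of order $n_k$, with
\[
n_1+\dots+n_r\le n.
\]
These bounds do not depend on $d$. The bound $n$ and the order $n^2$ of the threshold are best possible already for $d=1$. Without commutativity, the left-hand side can have $\lfloor (n-1)/2\rfloor^{d}$ different growth vectors (Example~\ref{ex:many}).

The vectors $\al_k$ satisfy a form of Frobenius' theorem with multiplicities. It holds for polynomials of degree at most two in each variable, and for degree at most $\delta\ge 2$ if the threshold is raised to $(\delta+4)n^2$ (Theorem~\ref{thm:roots}). The expansion can be computed in $O(dn^3)$ arithmetic operations (Theorem~\ref{thm:alg}). Finally, with a larger threshold depending on $n$ and $d$, commutativity can be replaced by a condition that is also necessary: the observed entries of long products must not depend on the order of the factors (Theorem~\ref{thm:iff}).

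The paper is arranged as follows. Section 2 collects facts on paths and characteristic polynomials. Section 3 recalls the case of one matrix and shows what obstructs a direct generalization. Section 4 contains the results, their proofs and an example. Section 5 lists some remaining questions.

\section{Preliminaries on max-plus algebra}

We write $[B]_{ij}$ for an entry of a matrix $B$, and $I$ for the max-plus unit matrix. A permutation matrix has one entry $0$ in each row and column, and $\eps$ elsewhere. Inequalities between vectors or matrices are entrywise, and $\one=(1,\dots,1)\in\mathbb{Z}^d$. An empty max-plus sum equals $\eps$.

\subsection{Max-plus matrices and graphs}

The digraph $\cG(B)$ of $B\in\Rm^{n\times n}$ has nodes $1,\dots,n$ and an arc $(i,j)$ of weight $[B]_{ij}$ for each finite entry. Paths may repeat nodes and arcs. A path $\cP$ has length $\ell(\cP)$ and weight $w(\cP)$. A circuit is a closed path, and it is elementary if it repeats no node apart from its ends. The mean weight of a nonempty circuit is $\mw(\cC)=w(\cC)/\ell(\cC)$. The node set of a subgraph $\cZ$ is denoted by $N(\cZ)$.

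For $A_1,\dots,A_d\in\Rm^{n\times n}$, let $\cG$ be the superposition of the graphs $\cG(A_a)$, where the arcs of $\cG(A_a)$ have color $a$. A path in $\cG$ \emph{reads} the word formed by its colors. The \emph{type} of a word is the vector in $\mathbb{Z}_{\ge0}^d$ counting its colors, and $\tau(\cP)$ is the type of the word read by $\cP$. For $\omega=a_1\cdots a_s$, put $A_\omega=A_{a_1}\otimes\dots\otimes A_{a_s}$, and define
\[
A^{\otimes\bm t}=\bigoplus_{\omega\text{ of type }\bm t}A_\omega .
\]
Then $[A^{\otimes\bm t}]_{ij}$ is the maximum weight of an $i$-$j$ path of type $\bm t$. We call a path \emph{optimal} if it attains this maximum for its ends and its type. Subpaths of optimal paths are optimal.

If the matrices commute, then $A^{\otimes\bm t}$ is the left-hand side of \eqref{eq:joint}, and we have the following rule.
\begin{enumerate}
\item[(O)] Every path can be replaced by one with the same ends and type, with at least the same weight, and with any prescribed order of its colors.
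\end{enumerate}

A \emph{circulation} is an integer vector on the arcs, of any signs, whose inflow and outflow agree at every node. Type and weight extend linearly to circulations. Suppose that a circulation is added to the arc multiplicities of a path, and that the result is nonnegative with connected support containing the ends. By Euler's theorem, the result then comes from a path with the same ends.

The next lemma follows by comparing partial sums modulo $\ell$.

\begin{lemma}\label{lem:zero}
Any list of at least $\ell$ integers has a nonempty sublist whose sum is divisible by $\ell$.
\end{lemma}

Consider a strongly connected digraph with at least one arc, and let $\sigma$ be the greatest common divisor of its circuit lengths. Two nodes are in the same \emph{cyclic class} if they are joined by a path of length divisible by $\sigma$. We use Wielandt's bound in the following form.

\begin{proposition}[see \cite{Schwarz}]\label{prop:wielandt}
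If such a digraph has at most $n$ nodes and $s\ge (n-1)^2+1$, then the ends of the paths of length $s$ from any given node form exactly one cyclic class.
\end{proposition}

\subsection{Characteristic polynomials}

A multi-circuit $\fC$ is a possibly empty set of node-disjoint elementary circuits. Its length and weight are the sums over its members. The characteristic polynomial of $B$ is
\[
\chi_B(y)=\det(B\oplus y\otimes I)=\max_{\fC}\bigl(w(\fC)+(n-\ell(\fC))\,y\bigr),
\]
where $\fC$ runs over the multi-circuits of $\cG(B)$. A multi-circuit attaining the maximum at $y=\mu$ is called $\mu$-maximal. The finite \emph{roots} of $\chi_B$ are its breakpoints. The multiplicity of $\mu$ is the jump of the slope at $\mu$, which equals the largest difference between the lengths of two $\mu$-maximal multi-circuits.

Let $\lambda_1>\dots>\lambda_p$ be the finite roots, and put $\lambda_0=+\infty$ and $\lambda_{p+1}=\eps$. As in~\cite{Nishida}, a \emph{maximal multi-circuit sequence} (MMCS) is a sequence $\fC_0=\emptyset,\fC_1,\dots,\fC_p$ in which $\fC_k$ is $\mu$-maximal for all real $\mu$ with $\lambda_{k+1}\le\mu\le\lambda_k$.

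\begin{lemma}[{cf.\ \cite[Section 4.1]{Nishida}}]\label{lem:mmcs}
Every circuit in $\fC_k$ has mean weight at least $\lambda_k$. Every nonempty circuit disjoint from $\fC_k$ has mean weight at most $\lambda_{k+1}$. In particular, every nonempty circuit meets $\fC_p$.
\end{lemma}

\begin{proof}
Removing a circuit of mean weight below $\mu$ from a $\mu$-maximal multi-circuit would increase its value. So would adding a disjoint elementary circuit of mean weight above $\mu$. An arbitrary circuit splits into elementary ones.
\end{proof}

\section{CSR expansion}

We call an expression of the form on the right-hand side of \eqref{eq:joint} a \emph{joint CSR expansion}. Its \emph{size} is $n_1+\dots+n_r$, and the $\al_k$ are its \emph{growth vectors}. For $d=1$ the following is known. We need it only for the algorithm.

\begin{theorem}[\cite{GK,Nishida}]\label{thm:known}
For $B\in\Rm^{n\times n}$, one can compute in $O(n^3)$ arithmetic operations the roots of $\chi_B$, an MMCS, and a CSR expansion of size at most $n$ that equals $B^{\otimes t}$ for all $t\ge 2n^2$. Any entry of such a power is then obtained in $O(n)$ operations.
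\end{theorem}

We also use the successive visualization of~\cite[Section 4.2]{Nishida}. Our node sets differ slightly from those used there, so we recall the argument. Let $V_k$ be the set of nodes lying on none of $\fC_0,\dots,\fC_{k-1}$.

\begin{lemma}\label{lem:visual}
In $O(n^3)$ operations one can find, for every $k=1,\dots,p$, a real vector $\bm b$ with $[B]_{uv}-\lambda_k-b_u+b_v\le0$ for all $u,v\in V_k$.
\end{lemma}

\begin{proof}
Call the left-hand sides reduced weights. By Lemma~\ref{lem:mmcs}, no circuit in $V_k$ has positive reduced weight. We treat $k=p,\dots,1$, starting from the empty set. The vector for $k+1$ remains valid on $V_{k+1}$ when $\lambda_{k+1}$ is raised to $\lambda_k$. Add the missing nodes $i$ one at a time, and choose $b_i$ so large that only arcs entering $i$ can be positive. One run of Dijkstra's algorithm towards $i$ gives the maximum reduced weight $y_v\ge 0$ of a path starting at each node $v$. Then $\bm b+\bm y$ is valid. Each node costs $O(n^2)$ operations.
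\end{proof}

One could expand a product of powers by multiplying the $d$ individual expansions. This gives up to $n^d$ terms, and in general exponentially many of them matter.

\begin{example}\label{ex:many}
Let $n=2h+1$, with nodes $0$ and $(b,v)$ for $b\in\{0,1\}$ and $1\le v\le h$. Fix a large number $L$. For $b\equiv a\pmod 2$ and each $v$, let $\cG(A_a)$ have an arc from $0$ to $(b,v)$ of weight $-Lv^2$, a loop at $(b,v)$ of weight $2v$, and an arc back to $0$ of weight $0$. Consecutive factors share only the node $0$, and a single excursion from $0$ is best within each factor. Hence, if all $t_a\ge2$,
\[
[A_1^{\otimes t_1}\otimes\dots\otimes A_d^{\otimes t_d}]_{00}
=\sum_{a=1}^d\max_{1\le v\le h}\bigl(2v(t_a-2)-Lv^2\bigr).
\]
On the box $|t_a-2-Lv_a|<L/2$, $a=1,\dots,d$, this function is affine with gradient $(2v_1,\dots,2v_d)$. There are $h^d$ such boxes, and they become arbitrarily large and remote as $L$ grows.
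\end{example}

The usual construction of \eqref{eq:single} finds critical nodes, that is, nodes on circuits of maximum mean weight. It then deletes them and continues with the remaining submatrix. Deleting nodes need not preserve commutativity. Moreover, although two commuting irreducible matrices have a common critical node~\cite{KSS}, three need not.

\begin{example}\label{ex:three}
Take as nodes the six pairs $(b,c)$ of distinct elements of $\{1,2,3\}$. Let the entry of $A_a$ from $(b,c)$ to $(b',c')$ be $0$ if $c=a$ or $b'=a$, and $-1$ otherwise. For $a\ne a'$, passing through the node $(a,a')$ shows that all entries of $A_a\otimes A_{a'}$ are $0$. So the three matrices commute. Each has maximum mean weight $0$. If $a\notin\{b,c\}$, then in $\cG(A_a)$ the arcs of weight $0$ lead from $(b,c)$ only into the set of nodes with first coordinate $a$, and they never leave this set. Thus $(b,c)$ is not critical for $A_a$.
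\end{example}

\section{Joint CSR expansion}

Our construction deletes no nodes. It consists of three steps.
\begin{enumerate}
\item We describe a class of subgraphs of $\cG$, each of which defines one term of an expansion.
\item For commuting matrices, we find node-disjoint subgraphs of this class from short circuits that use all colors equally often. The main point is that the colors can be reordered without leaving such a subgraph.
\item Using the characteristic polynomial of $A_1\otimes\dots\otimes A_d$, we show that these subgraphs account for every entry of a long product.
\end{enumerate}
Sections 4.1--4.3 carry out these steps. Section 4.4 gives the algorithm, and Section 4.5 treats matrices that need not commute.

\subsection{Terms defined by regular subgraphs}

In this subsection the matrices are arbitrary, and $W\ge n^2$ is an integer.

\begin{definition}
A subgraph $\cZ$ of $\cG$ is \emph{$W$-regular} if there are a vector $\al\in\mathbb{R}^d$, real numbers $x_v$ for $v\in N(\cZ)$, a finite abelian group $\Gamma$, a homomorphism $\pi:\mathbb{Z}^d\to\Gamma$ and a surjection $c:N(\cZ)\to\Gamma$ with the following properties.
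\begin{enumerate}
\item[(R1)] Every $u$-$v$ path $\cP$ in $\cZ$ satisfies
\[
w(\cP)=\al\cdot\tau(\cP)+x_u-x_v,\qquad c(v)=c(u)+\pi(\tau(\cP)).
\]
\item[(R2)] If $\bm q\ge W\one$ and $c(v)=c(u)+\pi(\bm q)$, then $\cZ$ contains a $u$-$v$ path of type $\bm q$.
\end{enumerate}
\end{definition}

In particular, $|\Gamma|\le|N(\cZ)|$. Let $S_a$ be the permutation matrix of the translation of $\Gamma$ by the image of the $a$th unit vector. These matrices commute, and $S^{\otimes\bm t}:=S_1^{\otimes t_1}\otimes\dots\otimes S_d^{\otimes t_d}$ has its finite entries at the positions $(g,g+\pi(\bm t))$.

Choose a node $v_g$ with $c(v_g)=g$ for every $g\in\Gamma$. Put $X=A^{\otimes 2W\one}$ and $\lambda=\al\cdot\one$, and define
\begin{equation}\label{eq:CR}
\begin{aligned}
{}[C]_{ig}&=[X]_{iv_g}+x_{v_g}-2W\lambda,\\
[R]_{g+\pi(4W\one),\,j}&=[X]_{v_gj}-x_{v_g}-2W\lambda.
\end{aligned}
\end{equation}
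The \emph{term of $\cZ$} is $E_{\cZ}(\bm t)=(\al\cdot\bm t)\otimes C\otimes S^{\otimes\bm t}\otimes R$. The next proof is a version, for vector-valued lengths, of the exchange of circuits used in~\cite{Nachtigall,SS}.

\begin{proposition}\label{prop:term}
Let $\cZ$ be $W$-regular and $\bm t\ge5W\one$. Then $E_{\cZ}(\bm t)\le A^{\otimes\bm t}$. Equality holds in the entry $(i,j)$ if some optimal $i$-$j$ path of type $\bm t$ has as a subpath a circuit in $\cZ$ of type at least $2W\one$.
\end{proposition}

\begin{proof}
Put $\bm q=\bm t-4W\one\ge W\one$ and write $g'=g+\pi(\bm q)$. By \eqref{eq:CR},
\begin{equation}\label{eq:entry}
[E_{\cZ}(\bm t)]_{ij}=\max_{g\in\Gamma}\Bigl([X]_{iv_g}+\bigl(\al\cdot\bm q+x_{v_g}-x_{v_{g'}}\bigr)+[X]_{v_{g'}j}\Bigr).
\end{equation}
By (R1) and (R2), the middle summand is the weight of a $v_g$-$v_{g'}$ path of type $\bm q$. This proves the inequality.

Now let $\cP_1\cQ\cP_2$ be an optimal $i$-$j$ path of type $\bm t$, where $\cQ$ is a circuit in $\cZ$ at a node $z$ and $\tau(\cQ)\ge2W\one$. Suppose that $\cP_1$ or $\cP_2$ has length at least $n|\Gamma|$. At each of its first $n|\Gamma|+1$ positions, record the node and the image under $\pi$ of the type read so far. Two records agree. Hence it has a closed subpath $\cD$ with $1\le\ell(\cD)\le n^2$ and $\pi(\tau(\cD))=0$.

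By (R2), the graph $\cZ$ has circuits at $z$ of both types $\tau(\cQ)\pm\tau(\cD)$. We can therefore traverse $\cD$ twice and shorten $\cQ$, or omit $\cD$ and lengthen $\cQ$. Both changes preserve the type $\bm t$. By (R1), they change the weight by the opposite amounts $\pm(w(\cD)-\al\cdot\tau(\cD))$. Optimality forces these amounts to vanish. Repeating the second change, we reach an optimal path with $\ell(\cP_1),\ell(\cP_2)<n^2$.

Put $\bm q_h=2W\one-\tau(\cP_h)\ge W\one$ for $h=1,2$, so that $\tau(\cQ)=\bm q_1+\bm q+\bm q_2$. Let $g=c(z)+\pi(\bm q_1)$. By (R2), we can replace $\cQ$ by three paths in $\cZ$, from $z$ to $v_g$, then to $v_{g'}$, and then to $z$, of types $\bm q_1$, $\bm q$ and $\bm q_2$. By (R1), the weight is unchanged. The weight of the resulting path is at most the expression for $g$ in \eqref{eq:entry}.
\end{proof}

\subsection{Blocks of commuting matrices}

From here to the end of Section 4.4, the matrices commute pairwise. A circuit of $\cG$ is \emph{balanced of height $s$} if its type is $s\one$. It is \emph{short} if moreover $1\le s\le2n$. The \emph{rate} of a short circuit is its weight divided by its height.

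\begin{definition}
For $\lambda\in\mathbb{R}$, let $\cG_\lambda$ be the union of all short circuits of rate $\lambda$. A connected component of $\cG_\lambda$ is a \emph{block of rate $\lambda$} if none of its nodes lies on a short circuit of larger rate.
\end{definition}

This definition is modeled on the cycle threshold graphs of Merlet, Nowak and Sergeev~\cite{MNS}. Blocks are strongly connected. Two blocks with a common node have the same rate and therefore coincide, so distinct blocks are node-disjoint. The bound $2n$ is chosen so that two circuits of height at most $n$ can be joined into a short one.

\begin{lemma}\label{lem:block}
Let $\cZ$ be a block of rate $0$.
\begin{enumerate}
\item[(a)] Every arc of $\cZ$ lies on a balanced circuit in $\cZ$ of weight $0$ and height at most $n$.
\item[(b)] Every path in $\cZ$ can be replaced by a path in $\cZ$ with the same ends, type and weight, and with any prescribed order of its colors.
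\item[(c)] Every $u$-$v$ path $\cP$ in $\cZ$ has a \emph{return path}, that is, a $v$-$u$ path $\cP'$ in $\cZ$ such that $\cP\cP'$ is balanced of weight $0$.
\item[(d)] Every balanced circuit in $\cZ$ has weight $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition of a block gives the following fact.
\begin{enumerate}
\item[($*$)] A short circuit through a node of $\cZ$ has weight at most $0$. If its weight is $0$, then it lies in $\cZ$.
\end{enumerate}
Also, let $\omega$ be a word containing each color once, and consider a circuit reading $\omega^s$. If $s>n$, then two copies of $\omega$ start at the same node. Hence the circuit splits into balanced circuits of height at most $n$.

(a) Take a short circuit of weight $0$ beginning with the given arc. Applying (O) to the rest of it, we obtain a circuit of nonnegative weight that begins with this arc and reads $\omega^s$. By ($*$), it has weight $0$ and lies in $\cZ$. Split it as above. The pieces have nonpositive weights with sum $0$, so each has weight $0$. One of them contains the arc.

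(b) It suffices to exchange the colors of two consecutive arcs $e_1,e_2$ of $\cZ$. By (a), there are balanced circuits $\cP e_1$ and $e_2\cQ$ at the node between them, each of weight $0$ and height at most $n$. Then $\cP e_1e_2\cQ$ is short. By (O), we can replace $e_1e_2$ by two arcs with the colors exchanged and with no smaller total weight. By ($*$), the weight stays the same and the new arcs belong to $\cZ$.

(c) For each arc of $\cP$, take the rest of its circuit from (a). Concatenate these paths in reverse order.

(d) By (b), we may assume that the circuit reads $\omega^s$. Splitting it and using ($*$), we see that its weight is at most $0$. Its return path is also a balanced circuit in $\cZ$, and it has the opposite weight. Hence both weights are $0$.
\end{proof}

For a block $\cZ$, let $\widehat{\cZ}$ be the digraph on $N(\cZ)$ with an arc $(u,v)$ whenever $\cZ$ has a $u$-$v$ path of type $\one$. The group in the next proof is the one that Fornasini and Valcher~\cite{FV} associate with a pair of nonnegative matrices. For general $d$-colored digraphs, the analogue of Wielandt's exponent has order $n^{d+1}$~\cite{OSD}. Lemma~\ref{lem:block} is what allows the bound $n^2$ here.

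\begin{proposition}\label{prop:regular}
Every block $\cZ$ is $n^2$-regular, and its rate is $\al\cdot\one$. Every node of $\cZ$ has an outgoing arc of each color in $\cZ$. The graph $\widehat{\cZ}$ is a disjoint union of strongly connected graphs, and their cyclic classes are the fibers of $c$.
\end{proposition}

\begin{proof}
Subtracting a constant from the finite entries of $A_1$ preserves commutativity and shifts all rates by that constant. We may therefore assume that the rate is $0$. Reordering a short circuit of $\cZ$ through a given node shows that this node has outgoing arcs of all colors. Thus every word can be read in $\cZ$ from every node.

Fix a node $z_0$ of $\cZ$. Let $\Lambda\subset\mathbb{Z}^d$ be the group of differences of types of circuits in $\cZ$ at $z_0$. Let $\pi$ be the projection onto $\Gamma=\mathbb{Z}^d/\Lambda$. For any $z_0$-$v$ path $\cP_v$ in $\cZ$, put $c(v)=\pi(\tau(\cP_v))$. This is well defined, since two such paths can be closed by the same $v$-$z_0$ path. The image of $c$ is $\pi(\mathbb{Z}_{\ge0}^d)$. It is a finite submonoid generating the group $\Gamma$, so it equals $\Gamma$.

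Two circuits in $\cZ$ at $z_0$ of the same type have the same weight. Indeed, a return path of the first one makes both of them balanced, and Lemma~\ref{lem:block}(d) applies. Hence weight defines a homomorphism $\Lambda\to\mathbb{R}$. Since $\Lambda$ has finite index, this homomorphism is the inner product with a vector $\al\in\mathbb{R}^d$. A short circuit of $\cZ$ at $z_0$ shows that $\al\cdot\one=0$. The numbers $x_v=\al\cdot\tau(\cP_v)-w(\cP_v)$ do not depend on the choice of $\cP_v$, and (R1) follows.

By Lemma~\ref{lem:block}(b), the graph $\widehat{\cZ}$ has a $u$-$v$ path of length $s$ exactly when $\cZ$ has one of type $s\one$. By Lemma~\ref{lem:block}(c), every arc of $\widehat{\cZ}$ lies on a circuit, so its components are strongly connected.

If $u$ and $v$ are in the same cyclic class, then Proposition~\ref{prop:wielandt} gives a circuit at $u$ and a $u$-$v$ path of the same length in $\widehat{\cZ}$. Hence $c(u)=c(v)$. Conversely, let $c(u)=c(v)$. Prefixing circuits at $z_0$ to $\cP_u$ and $\cP_v$, we may assume that these paths have the same type. Let $\cP'$ be a return path of $\cP_u$. Then $\cP'\cP_u$ is a circuit at $u$ and $\cP'\cP_v$ is a $u$-$v$ path, both of the same type $s\one$. So $u$ and $v$ are in the same cyclic class.

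To prove (R2), let $\bm q\ge n^2\one$ and $c(v)=c(u)+\pi(\bm q)$. Starting at $u$, follow a path in $\cZ$ of type $\bm q-n^2\one$ to a node $u'$, and then a path of type $n^2\one$ to a node $v'$. Since $c(v')=c(v)$, the nodes $v'$ and $v$ are in the same cyclic class. By Proposition~\ref{prop:wielandt}, the second path can be chosen to end at $v$.
\end{proof}

\subsection{The expansion and roots of characteristic polynomials}

Put $M=A_1\otimes\dots\otimes A_d$. A path of length $s$ in $\cG(M)$ \emph{lifts} to a path of type $s\one$ in $\cG$ with the same ends and weight. Let $\lambda_1>\dots>\lambda_p$ be the finite roots of $\chi_M$, and fix an MMCS $\fC_0,\dots,\fC_p$ of $M$. Fix also an integer $\delta\ge2$, and put
\[
H=(\delta+2)n^2,\qquad T=H+2n^2.
\]
The choice $\delta=2$ gives $T=6n^2$.

Let $\cC$ be a circuit in one of $\fC_1,\dots,\fC_p$, and let $z$ be a node of $\cC$. We call $(\cC,z)$ a \emph{seed} if
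\begin{equation}\label{eq:seed}
[M^{\otimes s}]_{zz}=s\cdot\mw(\cC),\qquad\text{where } s=\ell(\cC)\lfloor H/\ell(\cC)\rfloor .
\end{equation}

\begin{lemma}\label{lem:seed}
If $(\cC,z)$ is a seed, then every lift of $\cC$ lies in a block of rate $\mw(\cC)$.
\end{lemma}

\begin{proof}
Put $\ell=\ell(\cC)$ and $\lambda=\mw(\cC)$. A lift of $\cC$ is short, so it lies in a component $\cZ$ of $\cG_\lambda$. Suppose that a node $v$ of $\cZ$ lies on a short circuit $\cD$ of larger rate. Join $z$ to $v$ by at most $n-1$ arcs of $\cZ$, and choose a short circuit of rate $\lambda$ through each of these arcs. Together with $\cD$, we have a list of at most $n$ circuits whose union is connected and contains $z$.

Take $\ell$ copies of each circuit in the list, so that the total height is divisible by $\ell$. Set one copy of each aside. By Lemma~\ref{lem:zero}, we can discard groups of the other copies, each of total height divisible by $\ell$, until fewer than $\ell$ of them remain. At most $2n-1$ circuits are left altogether. Their total height $s'$ is divisible by $\ell$, and $s'\le2n(2n-1)<H$. Hence $s'\le s$.

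These circuits and $(s-s')/\ell$ copies of the lift of $\cC$ can be traversed as one circuit at $z$. It has type $s\one$ and weight greater than $s\lambda$, which contradicts \eqref{eq:seed}.
\end{proof}

We call a block \emph{seeded} if it arises in this way.

\begin{proposition}\label{prop:stay}
Let $\bm t\ge T\one$ and $[A^{\otimes\bm t}]_{ij}\ne\eps$. Then some optimal $i$-$j$ path of type $\bm t$ has as a subpath a balanced circuit of height greater than $H$ lying in a seeded block.
\end{proposition}

\begin{proof}
Choose $j'$ with $[A^{\otimes\bm t}]_{ij}=[M^{\otimes T}]_{ij'}+[A^{\otimes(\bm t-T\one)}]_{j'j}$. Let $\cP$ be a heaviest $i$-$j'$ path of length $T$ in $\cG(M)$. It contains a nonempty circuit, so it meets $\fC_p$. Let $k$ be the least index such that $\cP$ meets $\fC_k$, say at a node $z$ of $\cC\in\fC_k$. By Lemma~\ref{lem:mmcs}, every nonempty circuit on the nodes of $\cP$ has mean weight at most $\lambda_k\le\mw(\cC)$.

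Put $\ell=\ell(\cC)$, and cut $\cP$ at $z$ into $\cP_1$ and $\cP_2$. If one of them has length at least $n\ell$, then it visits some node at two positions congruent modulo $\ell$. Remove the subpath between these positions, and insert copies of $\cC$ of the same total length between $\cP_1$ and $\cP_2$. The weight does not decrease. Repeating this, we reach a heaviest path $\cP_1\cC\cdots\cC\cP_2$ with $\ell(\cP_1),\ell(\cP_2)<n^2$.

The copies of $\cC$ now have total length greater than $H$. Any $\lfloor H/\ell\rfloor$ consecutive copies form a heaviest circuit of their length at $z$, so $(\cC,z)$ is a seed. Lift the path to $\cG$, append an optimal $j'$-$j$ path of type $\bm t-T\one$, and apply Lemma~\ref{lem:seed}.
\end{proof}

\begin{theorem}[Joint CSR expansion]\label{thm:main}
Let $A_1,\dots,A_d\in\Rm^{n\times n}$ commute pairwise, and let $\delta\ge2$ be an integer. Let $\cZ_1,\dots,\cZ_r$ be the seeded blocks, with their terms formed for $W=n^2$. Then
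\[
A_1^{\otimes t_1}\otimes\dots\otimes A_d^{\otimes t_d}=\bigoplus_{k=1}^rE_{\cZ_k}(\bm t)
\qquad\text{for all }\bm t\ge(\delta+4)n^2\one,
\]
and this is a joint CSR expansion of size at most $n$. In particular, for $\delta=2$ it holds whenever all $t_a\ge6n^2$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:regular} and~\ref{prop:term}, each term is at most $A^{\otimes\bm t}$. By Propositions~\ref{prop:stay} and~\ref{prop:term}, each finite entry of $A^{\otimes\bm t}$ is attained by some term. The permutation matrices of $\cZ_k$ have order $n_k=|\Gamma_k|\le|N(\cZ_k)|$, and the blocks are node-disjoint.
\end{proof}

We next identify the growth vectors. Let $f(\bm y)=\max_{\bm e}(f_{\bm e}+\bm e\cdot\bm y)$ be a nonzero max-plus polynomial. Thus $\bm e$ runs over a nonempty finite subset of $\mathbb{Z}_{\ge0}^d$, and the $f_{\bm e}$ are real. We put $f(A)=\bigoplus_{\bm e}f_{\bm e}\otimes A^{\otimes\bm e}$.

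\begin{theorem}\label{thm:roots}
In the setting of Theorem~\ref{thm:main}, let $f$ have degree at most $\delta$ in each variable. Then every $f(\al_k)$ is a root of $\chi_{f(A)}$. The multiplicity of a root $\mu$ is at least the sum of the $n_k$ with $f(\al_k)=\mu$. In particular, the $a$th coordinate of each $\al_k$ is a root of $\chi_{A_a}$.
\end{theorem}

\begin{proof}
Let $\cZ$ be a block with seed $(\cC,z)$, and let $s$ be as in \eqref{eq:seed}. We first show that
\begin{equation}\label{eq:local}
w(\cD)\le\al\cdot\tau(\cD)
\end{equation}
for every circuit $\cD$ of $\cG$ at a node $u\in N(\cZ)$ with $\tau(\cD)\le\delta n\one$. Take a $z$-$u$ path $\cP$ in $\cZ$ of length at most $n-1$, and put $\bm q=s\one-\tau(\cP)-|\Gamma|\tau(\cD)$. Since $s\ge H-n+1$, we have $\bm q\ge(2n^2-2n+2)\one\ge n^2\one$. Since $\pi(s\one)=0$, we also have $c(z)=c(u)+\pi(\bm q)$.

Follow $\cP$, traverse $\cD$ exactly $|\Gamma|$ times, and return to $z$ by a path in $\cZ$ of type $\bm q$. This circuit has type $s\one$ and weight
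\[
s\cdot\mw(\cC)+|\Gamma|\bigl(w(\cD)-\al\cdot\tau(\cD)\bigr).
\]
Thus \eqref{eq:seed} implies \eqref{eq:local}.

Put $B=f(A)$. Consider an elementary circuit of length $m\le n$ in $\cG(B)$ through a node of $\cZ$. Each of its arcs comes from an exponent $\bm e_h$ of $f$ and a path of type $\bm e_h$. These paths form a circuit $\cD$ as above. By \eqref{eq:local}, the weight of the circuit in $\cG(B)$ is
\[
\sum_{h=1}^m f_{\bm e_h}+w(\cD)\le\sum_{h=1}^m(f_{\bm e_h}+\bm e_h\cdot\al)\le m f(\al).
\]
So its mean weight is at most $f(\al)$.

Next choose an exponent $\bm e$ attaining $f(\al)$. For each $u\in N(\cZ)$, let $\varphi(u)$ be the end of some path in $\cZ$ of type $\bm e$ from $u$. Then $c(\varphi(u))=c(u)+\pi(\bm e)$. For each coset of the subgroup generated by $\pi(\bm e)$, the map $\varphi$ therefore has a cycle whose image under $c$ is that coset. These cycles are disjoint elementary circuits of $\cG(B)$, of total length at least $|\Gamma|$. By (R1), their mean weights are at least $f(\al)$.

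Finally, let $\fC$ be a $\mu$-maximal multi-circuit of $B$ of minimum length. All its circuits have mean weight greater than $\mu$, since any other circuit could be removed. Hence $\fC$ avoids every $\cZ_k$ with $f(\al_k)=\mu$. Adding the cycles just found in these blocks gives another $\mu$-maximal multi-circuit. It is longer than $\fC$ by at least the sum of the corresponding $n_k$.
\end{proof}

\begin{remark}
Diagonal matrices show that $n$ terms can be necessary. Wielandt's primitive digraph, with all weights $0$, shows that the threshold cannot be less than $(n-1)^2+1$. For Theorem~\ref{thm:roots}, consider
\[
B=\begin{pmatrix}0&-L\\-L&-1\end{pmatrix},\qquad
B'=\begin{pmatrix}0&-1\\-1&\eps\end{pmatrix}.
\]
For large $L$ the rate $-1$ is needed in the expansion of $B$, but $B^{\otimes t}$ has the roots $0$ and $-2L$ when $t>2L$. Hence some bound on the degree is necessary. Both $B'$ and its square have the roots $0$ and $-2$. Hence the theorem does not extend from the growth rates to all roots.
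\end{remark}

\begin{corollary}\label{cor:span}
Let $A_1,\dots,A_d\in\Rm^{n\times n}$ commute pairwise.
\begin{enumerate}
\item[(a)] All products $A^{\otimes\bm t}$ with $\bm t\ge6n^2\one$ are max-plus linear combinations of at most $n$ fixed matrices.
\item[(b)] If the finite entries are integers, then the number of distinct products of at most $L$ factors is $O(L^n)$, with a constant depending on the matrices. In particular, they do not generate a free commutative semigroup of rank greater than $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The matrix $C_k\otimes S_k^{\otimes\bm t}\otimes R_k$ takes at most $n_k$ values.

(b) There are finitely many ways to choose which exponents are less than $6n^2$ and to fix their values. Apply Theorem~\ref{thm:main} to the remaining matrices. The product is then determined by finitely many choices of permutations and by at most $n$ numbers $\al_k\cdot\bm t$. By (R1), each coordinate of $\al_k$ is the mean weight of an elementary circuit of one color. So these numbers are multiples of $1/n!$ of magnitude $O(L)$.
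\end{proof}

In conventional algebra, the dimension bound $n$ holds for two commuting matrices~\cite{Gerstenhaber} but fails for large families. The commuting unipotent matrices in Schur's example~\cite{Schur} have products spanning a space of dimension $\lfloor n^2/4\rfloor+1$, however large the exponents are required to be.

\subsection{Computing the expansion}

Let $M_a$ be the product of all the matrices except $A_a$, and let $V_k$ be the sets of Section 3 for $B=M$. Let $\cZ$ be a block of rate $\lambda$, and let $k-1$ be the number of distinct roots of $\chi_M$ greater than $\lambda$. The circuits in $\fC_1,\dots,\fC_{k-1}$ lift to short circuits of rate greater than $\lambda$, so $N(\cZ)\subset V_k$. A circuit of $\widehat{\cZ}$ has mean weight at least $\lambda$ in $\cG(M)$. Lemma~\ref{lem:mmcs} therefore gives $\lambda=\lambda_k$.

For $u\in N(\cZ)$, define a vector $\bm y^u$ as follows. Its $v$th entry is the maximum of $w(\cP)-\lambda\ell(\cP)$ over the $v$-$u$ paths $\cP$ of $\cG(M)$ inside $V_k$, and is $\eps$ if there is no such path.

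\begin{lemma}\label{lem:arc}
An arc $(u,v)$ of color $a$ with $u\in N(\cZ)$ belongs to $\cZ$ if and only if
\begin{equation}\label{eq:arc}
[A_a]_{uv}+[M_a\otimes\bm y^u]_v=\lambda.
\end{equation}
\end{lemma}

\begin{proof}
The finite entries of $\bm y^u$ are attained by paths of length less than $n$. So the left-hand side minus $\lambda$, when finite, equals $w(\cD)-s\lambda$ for a balanced circuit $\cD$ of height $s\le n$ beginning with the arc. This number is at most $0$, and if it is $0$, then $\cD$ lies in $\cZ$.

Conversely, an arc of $\cZ$ begins a short circuit of rate $\lambda$ in $\cZ$. By Lemma~\ref{lem:block}(b), we can reorder the rest of this circuit inside $\cZ$ so that it reads the factors of $M_a$ and then those of a power of $M$. All its nodes lie in $V_k$, so equality holds.
\end{proof}

\begin{algorithm}
\caption{Joint CSR expansion}\label{alg:joint}
\begin{algorithmic}[1]
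\Require Pairwise commuting $A_1,\dots,A_d\in\Rm^{n\times n}$ and an integer $\delta\ge2$
\Ensure The expansion of Theorem~\ref{thm:main}
\State Compute $M$ and $M_1,\dots,M_d$
\State Apply Theorem~\ref{thm:known} and Lemma~\ref{lem:visual} to $M$, and compute $X=M^{\otimes 2n^2}$
\State Find all seeds by testing \eqref{eq:seed}
\For{each seed $(\cC,z)$ such that $z$ is in no block found so far}
\State Explore the block $\cZ$ from $z$ by \eqref{eq:arc}, with $\lambda=\mw(\cC)$
\State Find the cyclic classes of $\widehat{\cZ}$ and choose a node $v_g$ in each
\State Compute $S_1,\dots,S_d$, $\al$ and the numbers $x_v$
\State Output the term given by \eqref{eq:CR} with $W=n^2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For pairwise commuting matrices, Algorithm~\ref{alg:joint} computes the expansion of Theorem~\ref{thm:main} in $O(dn^3)$ arithmetic operations.
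\end{theorem}

\begin{proof}
Line 1 takes $O(d)$ matrix products, using prefix and suffix products. Line 2 takes $O(n^3)$ operations. Line 3 tests at most $n^2$ pairs. Each test takes $O(n)$ operations by Theorem~\ref{thm:known}, since $s\ge2n^2$.

In line 5, each visited node $u$ needs one run of Dijkstra's algorithm with the reduced weights of Lemma~\ref{lem:visual}, which gives $\bm y^u$, and then $d$ matrix-vector products. This costs $O(dn^2)$. The block is strongly connected, so all of it is found. Blocks are disjoint, so each node is visited once overall.

Line 6 takes $O(d)$ Boolean products of order $|N(\cZ)|$ and a graph search. By Proposition~\ref{prop:regular}, it gives the fibers of $c$. In line 7, any arc of color $a$ in $\cZ$ leaving $v_g$ gives the image of $g$ under $S_a$. Following arcs of color $a$ in $\cZ$ until a node repeats gives a circuit whose mean weight is the $a$th coordinate of $\al$. Then (R1) determines the $x_v$ along a spanning tree, up to a constant that cancels in the term. Line 8 writes $O(n|N(\cZ)|)$ entries. Summing over the blocks proves the bound.
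\end{proof}

\subsection{Products independent of the order of the factors}

We now let $A_1,\dots,A_d\in\Rm^{n\times n}$ be arbitrary. We observe their products through a matrix $U$ with $n$ columns and a matrix $V$ with $n$ rows.

\begin{theorem}\label{thm:iff}
There is an integer $T_1$, depending only on $n$ and $d$, such that the following are equivalent for every integer $T\ge T_1$.
\begin{enumerate}
\item[(i)] For words $\omega$ of type at least $T\one$, the matrix $U\otimes A_\omega\otimes V$ depends only on the type of $\omega$.
\item[(ii)] There is a joint CSR expansion of size at most $n$ whose value at $\bm t$ is $U\otimes A_\omega\otimes V$ for every $\bm t\ge T\one$ and every word $\omega$ of type $\bm t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). We prove the converse in three steps.

\emph{Step 1: constants.} Consider the finitely many subgraphs of the complete $d$-colored digraph on $n$ nodes, without weights. Call a strongly connected subgraph \emph{universal} if every word is read by one of its paths. For each strongly connected subgraph that is not universal, choose a word that it cannot read. Let $\omega_0$ be a nonempty word having all these words as factors. Then a strongly connected subgraph that reads $\omega_0$ is universal.

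Let $\cZ$ be universal. Let $\Lambda$ be the group of types of circulations on $\cZ$, and let $\pi$ be the projection onto $\Gamma=\mathbb{Z}^d/\Lambda$. Since $\cZ$ reads $a^n$, it has an elementary circuit of each color $a$. Hence $n!\,\mathbb{Z}^d\subset\Lambda$, and $\Gamma$ is finite. Define $c(v)=\pi(\tau(\cP_v))$, where $\cP_v$ is any path in $\cZ$ from a fixed node to $v$. There is a word whose prefixes have types in all classes of $\Gamma$. It is read in $\cZ$, so $c$ is surjective.

Let $c(v)=c(u)+\pi(\bm q)$. Start with any $u$-$v$ path in $\cZ$, and add a circulation to make the type equal to $\bm q$. Then add a circuit through all arcs of $\cZ$, taken a large multiple of $n!$ times. By Euler's theorem, we obtain a $u$-$v$ path through all nodes of $\cZ$ whose type is congruent to $\bm q$ modulo $n!$. Fix one such path for each $\cZ$, $u$, $v$ and admissible residue of $\bm q$. Let $W\ge n^2$ be a multiple of $n!$ exceeding all their lengths. Inserting circuits of single colors shows that every universal subgraph satisfies (R2) with this $W$.

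For each universal $\cZ$, fix a basis of the group of circulations of type $\bm 0$. Let $K$ be an integer greater than $2Wd$ and greater than the absolute values of all entries of these bases. Let $\omega_1$ consist of $nK2^{dn^2}$ copies of $\omega_0$. We take $T_1$ to be the maximum of $5W$ and the length of $\omega_1$.

\emph{Step 2: the terms.} Call a path of $\cG$ \emph{heavy on} $\cZ$ if it uses every arc of $\cZ$ at least $K$ times. Let $\mathcal F$ be the set of universal subgraphs on which some optimal path is heavy. Take $\cZ\in\mathcal F$ and any such path $\cP$.

Adding or subtracting a basis circulation preserves the support of $\cP$. It therefore gives a path with the same ends and type. By optimality, all circulations of type $\bm0$ on $\cZ$ have weight $0$. Thus the weight of a circulation on $\cZ$ is the inner product of its type with a fixed vector $\al$. The numbers $x_v=\al\cdot\tau(\cP_v)-w(\cP_v)$ satisfy (R1), so $\cZ$ is $W$-regular.

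For $z\in N(\cZ)$, (R2) gives a circuit $\cQ(\cZ,z)$ in $\cZ$ at $z$ of type $2W\one$. Its length is less than $K$, so subtracting it preserves the support of $\cP$. We can therefore rearrange the arcs of $\cP$ into an optimal path with the same ends that has $\cQ(\cZ,z)$ as a subpath. In particular, $\cQ(\cZ,z)$ is optimal.

Choose a maximal family $\cZ_1,\dots,\cZ_r$ of node-disjoint members of $\mathcal F$. Then
\[
F(\bm t)=\bigoplus_{k=1}^r U\otimes E_{\cZ_k}(\bm t)\otimes V
\]
is a joint CSR expansion of size at most $n$.

\emph{Step 3: equality.} Let $\bm t\ge T\one$. By (i), $U\otimes A_\omega\otimes V=U\otimes A^{\otimes\bm t}\otimes V$ for every word $\omega$ of type $\bm t$. By Proposition~\ref{prop:term}, this matrix is at least $F(\bm t)$. Take $\omega$ beginning with $\omega_1$. Any finite entry $(i,j)$ of the matrix equals $[U]_{iu}+w(\cP)+[V]_{vj}$ for a $u$-$v$ path $\cP$ reading $\omega$, and this path is optimal.

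Each group of $n$ consecutive copies of $\omega_0$ in $\cP$ contains a circuit reading a positive power of $\omega_0$. The arcs of this circuit form a universal subgraph. There are $K2^{dn^2}$ disjoint groups and at most $2^{dn^2}$ sets of arcs. Hence $\cP$ is heavy on some $\cZ\in\mathcal F$.

By maximality, $\cZ$ shares a node $z$ with some $\cZ_k$. Rearrange $\cP$ so that it contains $\cQ(\cZ,z)$, and replace this circuit by $\cQ(\cZ_k,z)$. Both circuits are optimal, so the path remains optimal. Proposition~\ref{prop:term} gives $[E_{\cZ_k}(\bm t)]_{uv}=w(\cP)$. Thus $F(\bm t)$ attains the entry.
\end{proof}

When $U$ is a row and $V$ is a column, the theorem describes permutation-invariant functions of max-plus automata with $n$ states. On words containing every letter at least $T_1$ times, such a function is computed by an automaton with at most $n$ states on which the letters act as commuting permutations. This extends the periodic part of Chrobak's normal form~\cite{Chrobak} to weights and several letters. For weighted automata with one letter, see~\cite{AJMOPS}.

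\subsection{Example}

Let $L=1000$, and consider the commuting irreducible matrices
\[
A_1=\begin{pmatrix}0&-L&-L&-L\\-L&\eps&-1&\eps\\-L&-1&\eps&\eps\\-L&\eps&\eps&-4\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&-L&-L&-L\\-L&-3&\eps&\eps\\-L&\eps&-3&\eps\\-L&\eps&\eps&-1\end{pmatrix}.
\]
For $\delta=2$ there are three seeded blocks, on the node sets $\{1\}$, $\{2,3\}$ and $\{4\}$. Their growth vectors are
\[
\al_1=(0,0),\qquad\al_2=(-1,-3),\qquad\al_3=(-4,-1),
\]
and their groups have orders $1$, $2$ and $1$. Let $C_1=(0,-L,-L,-L)^\top$, let $C_2$ consist of the second and third columns of $I$, and let $C_3$ be the fourth column of $I$. After redundant entries are dropped, the expansion reads
\begin{align*}
A_1^{\otimes t_1}\otimes A_2^{\otimes t_2}=C_1\otimes C_1^\top
&\oplus(-t_1-3t_2)\otimes C_2\otimes\begin{pmatrix}\eps&0\\0&\eps\end{pmatrix}^{\otimes t_1}\otimes C_2^\top\\
&\oplus(-4t_1-t_2)\otimes C_3\otimes C_3^\top .
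\end{align*}
The second term is needed while $t_1+3t_2<2L$, and the third while $4t_1+t_2<2L$. Their growth vectors are incomparable, so the terms cannot be ordered by growth as they are for one matrix.

The roots of $\chi_{A_1}$ are $0,-1,-1,-4$, and those of $\chi_{A_2}$ are $0,-1,-3,-3$. The expansion does not match them in descending order. In agreement with Theorem~\ref{thm:roots}, the roots for $A_1\otimes A_2$ are $0,-4,-4,-5$, and those for $A_1\oplus A_2$ are $0,-1,-1,-1$.

\section{Concluding remarks}

We have shown that any number of commuting max-plus matrices of order $n$ share a CSR expansion of size at most $n$, valid once every exponent is at least $6n^2$. Its growth vectors consist of characteristic roots, and it can be computed in $O(dn^3)$ operations. We have not tried to minimize the constant $6$, and we do not know whether Wielandt's number $(n-1)^2+1$ suffices for every $d$. Our proof of Theorem~\ref{thm:iff} gives no polynomial bound on $T_1$, and it remains open whether one exists.

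\end{document}
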